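# Invariant-Stratified Propagation Without Triangle Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The ISP-WL test colours a graph one stratum at a time. Each node is coloured once, from the triangles around it and the colours of earlier strata. Its known implementation visits every triangle, and the dependence between strata appears to rule out batching by matrix multiplication. We ask what the stratified order costs and how much the single assignment saves.

We show that the order is essentially free. For every invariant and any number of strata, ISP-WL can be computed in randomized time $O(n^{\omega+\varepsilon})$. Its version for any $k$-node motif can be computed within the classical bound for detecting one $k$-clique. For clique motifs, the test is at least as hard as detection.

We then let the test re-stratify by its own output until nothing changes. The limit is the stable colouring of NC-1-WL, and the order in which its classes split is not known in advance. We compute it in time $O(n^{2.449})$, or $O(n^{2.392})$ with recently announced matrix multiplication bounds. On sparse graphs, both algorithms are polynomially faster than the worst-case cost $m^{3/2}$ of listing triangles.

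## 1 Introduction

Hevapathige, Zehmakan, Wijesinghe and Halgamuge [1] introduced ISP-WL, a Weisfeiler-Leman (WL) test that ranks nodes by a graph invariant and processes the resulting strata in order. A node receives its structural colour exactly once, by hashing the colours and rank gaps in its triangles. The test is efficient on graphs of bounded degeneracy. Outside that class, three issues arise:

- **Cost of Enumeration.** The running time in [1] includes the number of triangles, which can be $\Theta(n^3)$ on $n$ nodes and $\Theta(m^{3/2})$ on $m$ edges. Its authors list this as a limitation and suggest sampling or approximate counting. It is not clear that the exact test needs to see the triangles individually.

- **Sequential Strata.** Matrix multiplication counts triangles quickly because it handles all nodes together. In ISP-WL, a stratum depends on the hashes of the preceding ones, and there can be linearly many strata. One matrix product per stratum is then slower than enumeration.

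- **Price of Single Assignment.** Colouring each node once loses information that further passes would recover. Those passes remove the one regularity that an algorithm could exploit, namely that the order of updates is known beforehand.

In this paper, we show that neither one pass nor the limit of all passes requires enumeration. For one pass, we encode the messages as polynomials and schedule the matrix products along the known order. For the limit, the key observation is that consecutive members of a class disagree only $O(n\log n)$ times in the entire refinement. We locate these disagreements with linear sketches, and in most rounds never evaluate the signatures of most nodes. Our main contributions are:

- **One Pass at the Cost of Clique Detection:** ISP-WL is computable in time $O(n^{\omega+\varepsilon})$, and its $k$-node motif version within the Eisenbrand–Grandoni bound for $k$-clique detection (Theorem 4.1). For clique motifs, any improvement carries over to detection (Proposition 4.3).

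- **All Passes in Subcubic Time:** The limit of repeated passes is computable in time $O(n^{\tau+\varepsilon})$, where $\tau<2.449$, and $\tau=7/3$ if $\omega=2$ (Theorem 4.2).

- **Sparse Graphs:** Both results give exponents below $3/2$ in the number of edges.

Table 1 summarizes the bounds. We know of no earlier algorithm for either problem with exponent below $3$ in $n$, or below $3/2$ in $m$.

**Table 1.** Worst-case running times, omitting logarithmic factors and an additive $n$.

| Problem | By enumeration | This paper, using [22] | This paper, using the preprints [23, 24] |
|---|---|---|---|
| ISP-WL | $n^3$, $m^{1.5}$ | $n^{2.372}$, $m^{1.407}$ | $n^{2.251}$, $m^{1.385}$ |
| Limit of repeated passes (NC-1-WL) | $n^3$, $m^{1.5}$ | $n^{2.449}$, $m^{1.421}$ | $n^{2.392}$, $m^{1.411}$ |

## 2 Related Work

### 2.1 Fast Refinement and Triangle-Aware Tests

Colour refinement runs in time $O((n+m)\log n)$ by Hopcroft's rule of processing the smaller parts of a split class [3, 4]. This is optimal for a broad class of algorithms [5]. Hypergraphs are refined through their incidence graphs [6], so triangle refinement takes near-linear time once the triangles are listed. NC-1-WL [2] aggregates over the edges among a node's neighbours in every round, and its implementation also visits every triangle. Matrix products have been used to carry out individual rounds of WL-type refinement [7, 8].

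We keep Hopcroft's rule, but the hypergraph of triangles is never constructed. Our bounds cover all strata or rounds together, and can be polynomially smaller than that hypergraph.

### 2.2 Algebraic Algorithms for Cliques and Dynamic Problems

Triangles can be detected in time $O(n^{\omega+\varepsilon})$ [9] or $O(m^{2\omega/(\omega+1)+\varepsilon})$ [10]. Larger cliques are detected by splitting their nodes into three groups [11, 12]. We use both this grouping and the degree threshold of [10]. Our dyadic schedule follows online multiplication [13], and our treatment of rectangular products uses a lemma of Schönhage [19].

Periodic rebuilding by rectangular multiplication is central to dynamic matrix inversion [14, 15]. Van den Brand, Nanongkai and Saranurak [15] show that knowing the positions of future updates lowers the total cost to $n^{\omega}$, which is the closest precedent for our one-pass bound on triangles. Without that knowledge, their bound for maintaining a whole output vector is at least $n^{1.5}$ per update, and they give a matching conditional lower bound. Hash-based sparse recovery goes back to [16]. It has been applied to matrix products [17] and to detecting changed coordinates in iterative algorithms [18].

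Combining Hopcroft's rule with periodic rebuilding alone gives an exponent of at least $5/2$. We go below it by sketching differences inside classes, at a resolution matched to the progress of each round.

## 3 Enumeration-Free Framework

Let $G=(V,E)$ have $n$ nodes and $m$ edges, and let $T(v)$ be the set of pairs $\{u,w\}$ that form a triangle with $v$. A ranked invariant $\phi:V\to\{1,\dots,L\}$, with $L\le n$, is part of the input. The output of a test is a partition of $V$. Two graphs are compared by running the test on their disjoint union. They are *distinguished* if some class meets them in different numbers of nodes.

We write $\mathrm{MM}(a,b,c)$ for the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and $\omega(a,b,c)$ for the exponent of $\mathrm{MM}(n^a,n^b,n^c)$. Thus $\omega=\omega(1,1,1)$. The notation $\tilde O$ hides powers of $\log n$. *With high probability* means with error at most $n^{-C}$ for any prescribed constant $C$. Arithmetic is over $\mathbb F_p$, for a prime $p$ that is a sufficiently large polynomial in $n$. Appendix A contains further background.

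### 3.1 ISP-WL and Its Closure

**Definition 3.1 (ISP-WL [1]).** Fix a motif $F$ on $\{1,\dots,k\}$, where $k\ge3$, with centre $1$. An *occurrence* at $v$ is a tuple of distinct nodes $(v_1,\dots,v_k)$ with $v_1=v$ and $v_iv_j\in E$ for all $ij\in E(F)$. For $\ell=1,\dots,L$, put $c_\ell(u)=c(u)$ if $\phi(u)<\ell$, and $c_\ell(u)=\bot$ otherwise. Every $v$ with $\phi(v)=\ell$ receives the colour $c(v)=\mathrm{Hash}(\ell,M_v)$. Here $M_v$ is the multiset, over all occurrences at $v$, of the messages

$$\Big(\big(c_\ell(v_2),\dots,c_\ell(v_k)\big),\ \{\!\{\phi(v)-\phi(v_i): i\ge2\}\!\},\ \{\!\{|\phi(v_i)-\phi(v_j)| : ij\in E(F),\ i,j\ge2\}\!\}\Big).$$

A second stream performs one round of 1-WL on the pairs (WL colour, current ISP colour) before each stratum, and continues until the WL colours stabilize. The output is the partition by these pairs.

The motif is the triangle unless stated otherwise. In that case the gap components are the triple $\delta$ of [1], and in general they are its motif extension. We update each stratum simultaneously and count both orders of a triangle's neighbours, as isomorphism invariance requires. The proofs apply unchanged to induced occurrences.

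**Definition 3.2 (Closure).** A partition is *stable* if any two nodes in the same class have the same multiset of neighbour classes and the same multiset of unordered class pairs over their triangles. The *closure* of $\phi$ is the coarsest stable partition that refines the strata.

The closure is the final colouring of NC-1-WL [2] started from $\phi$. It is also what ISP-WL computes once the single assignment restriction is lifted.

**Proposition 3.3 (Repeated Passes).** *Run ISP-WL, rank its output classes in any order, use this ranking as the next invariant, and repeat until no class splits. The result is the closure of $\phi$. When $\phi$ is the degree, the closure distinguishes some graphs that one pass does not.*

### 3.2 One Pass

We represent each message by a monomial, so that $M_v$ becomes a weighted clique count. The weights of a node are known only after the counts of its own stratum have been hashed. The next lemma handles this dependence. Put

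$$\omega_k=\omega\big(\lfloor k/3\rfloor,\ \lfloor (k+1)/3\rfloor,\ \lfloor (k+2)/3\rfloor\big),$$

which is the exponent of $k$-clique detection in [12]. In particular, $\omega_3=\omega$.

**Lemma 3.4 (Ordered Summation).** *Fix $k\ge3$, and let $N\times N$ matrices $B^{ij}$, $1\le i<j\le k$, be given. For $t=1,\dots,N$, an algorithm must output*

$$q_t=\sum_{t_2,\dots,t_k<t}\ \prod_{i<j}B^{ij}_{t_it_j}\prod_{i\ge2}z^i_{t_i}\qquad(t_1=t),$$

*and only then receives $z^2_t,\dots,z^k_t$. This can be done in $O(N^{\omega_k+\varepsilon})$ field operations in total.*

### 3.3 The Closure

#### 3.3.1 Labels and Rounds

Every class carries an independent uniform label from $\mathbb F_p$, and $x_v$ denotes the label of the class of $v$. When a class splits, a part containing more than half of it keeps the label. All other parts receive new labels, and we say that their nodes *move*. A node moves at most $\log_2 n$ times.

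We use three operations on partitions:

- A *listed round* splits every class by the multiset of neighbour classes, and by the multiset of class pairs over a given list of triangles.
- An *unlisted round* on a graph $H$ splits every class by the multiset of class pairs over all triangles of $H$.
- An *external split* is a list of nodes with keys. It splits every class by key, with the omitted nodes sharing a default key.

In the lemmas below, operations arrive one at a time. Each is chosen by a deterministic rule from the input and the preceding partitions.

**Lemma 3.5 (Listed Rounds).** *Given a list of $t$ triangles, $O(n)$ listed rounds and external splits can be performed with high probability in time $\tilde O(n+m+t+e)$, where $e$ is the total length of the external splits.*

#### 3.3.2 Defects

Let $H$ have $N\le n$ nodes and adjacency matrix $A$. Define

$$M(x)=A\,\mathrm{diag}(x)\,A,\qquad g(x,x')_w=\sum_u A_{wu}\,x_u\,M(x')_{uw},\qquad g(x)=g(x,x).$$

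The map $g(\cdot,\cdot)$ is symmetric and bilinear, and $g(x)_w=2\sum_{\{u,v\}\in T(w)}x_ux_v$. With high probability, an unlisted round is therefore the same as splitting by the values of $g(x)$.

Fix an order on the nodes. Let $\mathrm{next}(v)$ be the successor of $v$ in its class, or $v$ itself if $v$ is last. The *defect vector* is

$$d_v=g(x)_v-g(x)_{\mathrm{next}(v)}.$$

It determines $g(x)$ up to an additive constant on each class, which suffices for the split. A round with many nonzero defects moves many nodes, so such rounds are rare. Algorithm 1 exploits this using a parameter $b\in[\sqrt N,N]$ and the least power of two $S\ge N/b$.

> **Algorithm 1: One unlisted round**
>
> 1. For $s=1,2,4,\dots,S/2$: evaluate a linear sketch of $d$ with $\tilde O(s)$ rows, and decode a candidate for $d$. If the candidate passes a random check, go to step 3.
> 2. If no candidate passed, evaluate all of $g(x)$ and compute $d$.
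> 3. Split the classes according to $d$, and update the labels and successors.

Each sketch is evaluated from slightly outdated matrices, and then corrected using exact values of $g(x)$ on a small set. The next lemma supplies those values.

**Lemma 3.6 (Watch List).** *Let $1\le s\le 2b$. Suppose that $x$, initially zero, undergoes $\tilde O(N)$ coordinate changes. Suppose that a set $W$, initially empty and always of size $\tilde O(sb)$, undergoes $\tilde O(N)$ insertions and deletions. Then $\tilde O(N/s)$ requests for the restriction of $g(x)$ to $W$ can be answered in total time*

$$\tilde O\big((N/b)\,\mathrm{MM}(N,b,N)+N\cdot \mathrm{MM}(s,b,b)\big).$$

Balancing these two terms leads to the exponent

$$\tau=\min_{1/2\le z\le1}\ \max\big\{\,1-z+\omega(1,z,1),\ \ 1+\omega(1-z,z,z)\,\big\}.$$

**Lemma 3.7 (Unlisted Rounds).** *On an $N$-node graph, $O(N)$ unlisted rounds and external splits can be performed with high probability in total time $\tilde O(N^{\tau+\varepsilon})$.*

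## 4 Theoretical Analysis

We now state the running times and a lower bound. All proofs are in Appendix B, and $\varepsilon>0$ is an arbitrary constant.

### 4.1 Complexity of One Pass

**Theorem 4.1 (One Pass).** *For every fixed $k$-node motif and every ranked invariant, the output of ISP-WL can be computed with high probability in time $O(n^{\omega_k+\varepsilon})$. For the triangle, it can be computed in time*

$$\tilde O\big(\min\{n^{\omega+\varepsilon},\ n+m^{2\omega/(\omega+1)+\varepsilon}\}\big).$$

Neither bound depends on the number of strata, the number of triangles or the degeneracy.

### 4.2 Complexity of the Closure

**Theorem 4.2 (All Passes).** *The closure of any ranked invariant, and hence the stable colouring of NC-1-WL, can be computed with high probability in time*

$$\tilde O\big(\min\{n^{\tau+\varepsilon},\ n+m^{2\tau/(\tau+1)+\varepsilon}\}\big).$$

*The bounds of [22] give $\tau<2.449$, and those of [24] give $\tau<2.392$. If $\omega=2$, then $\tau=7/3$.*

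Thus, with the bounds of [22], all passes together cost only a factor $n^{0.078}$ more than our bound for a single pass.

### 4.3 Lower Bound

**Proposition 4.3 (Clique Hardness).** *From a graph $H$, one can construct in linear time two graphs, each with twice as many nodes and edges as $H$, with the following property. ISP-WL with the degree invariant and motif $K_k$ distinguishes them if and only if $H$ contains $K_k$. For $k=3$, the same holds for the closure.*

A smaller exponent in Theorem 4.1 for a clique motif would therefore improve the corresponding detection bound of [9, 10, 12].

## 5 Conclusion, Limitations, and Future Work

The order of the strata does not force ISP-WL to enumerate triangles. One pass fits within the classical time for finding a single triangle, and the limit of arbitrarily many passes is computable in truly subcubic time.

The algorithms are randomized and rely on fast matrix multiplication. The closure algorithm also uses superquadratic space. We report no experiments and make no claim about practical speed. The results concern the combinatorial tests, and do not directly accelerate ISP-GNN layers whose messages are arbitrary neural networks. We have not shown that $\tau$ is optimal. The main remaining question is whether the closure can be computed in time $O(n^{\omega+\varepsilon})$, in which case single assignment would bring no saving in the exponent.

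# Appendix

## A Background

### A.1 Model and Fingerprints

We work on a word RAM with $O(\log n)$-bit words. By the Schwartz–Zippel lemma [25], two distinct polynomials over $\mathbb F_p$ of degree at most $D$ agree at a uniform random point with probability at most $D/p$. Our polynomials have nonnegative integer coefficients smaller than $p$, so distinct ones remain distinct modulo $p$. We bound running times on the event that all random tests behave correctly. A run that exceeds the bound is aborted.

### A.2 Matrix Multiplication

We take the exponents in characteristic zero and use the following standard facts [20, 21]:

- The function $\omega(a,b,c)$ is symmetric, homogeneous, monotone, convex and continuous.
- It is at least each of $a+b$, $a+c$ and $b+c$.
- It equals the exponent of the rank $R$ of the tensor $\langle n^a,n^b,n^c\rangle$.
- It is the same over $\mathbb Q$ and $\mathbb C$.

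Each exponent is thus attained up to $\varepsilon$ by recursion on a fixed bilinear identity with rational coefficients. That identity remains valid modulo every sufficiently large prime.

The following bounds are used only to evaluate our exponents numerically. From [22],

$$\omega\le2.371552,\quad \omega(1,0.4,1)\le2.009541,\quad \omega(1,0.7,1)\le2.153048,\quad \omega(1,0.8,1)\le2.220929.$$

The preprint [23] gives $\omega\le9/4$. The preprint [24] gives $\omega(1,0.465,1)=2$ and $\omega(1,0.709,1)<2.092$.

**Lemma A.1.** *If $0\le\theta\le\min(a,b)$, then $\theta+\omega(a-\theta,b-\theta,c)\le\omega(a,b,c)$.*

*Proof.* For a large integer $q$, put $r=\lfloor q^\theta\rfloor$ and $\mathcal T=\langle\lfloor q^{a-\theta}\rfloor,\lfloor q^{b-\theta}\rfloor,\lfloor q^c\rfloor\rangle$. Multiplying a block-diagonal matrix with $r$ blocks by a matrix of $r$ stacked blocks computes $r$ independent copies of $\mathcal T$. Their direct sum $r\odot\mathcal T$ therefore has rank $\rho=O(q^{\omega(a,b,c)+\varepsilon})$, and $\rho\ge r$.

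As in [19],

$$R(r\odot\mathcal T^{\otimes(h+1)})\le R(\rho\odot\mathcal T^{\otimes h})\le\lceil\rho/r\rceil\,R(r\odot\mathcal T^{\otimes h}).$$

Hence $R(\mathcal T^{\otimes h})\le r(2\rho/r)^h$. Take logarithms to base $q^h$, and let $h\to\infty$, then $q\to\infty$, then $\varepsilon\to0$. ∎

## B Proofs

### B.1 ISP-WL and Its Closure

**Proof of Proposition 3.3 (Repeated Passes).** Suppose that a stable partition $\pi$ refines a partition $\sigma$. A node's two multisets for $\sigma$ are obtained from those for $\pi$ by merging classes, so they are constant on the classes of $\pi$. Thus $\pi$ still refines $\sigma$ after $\sigma$ is split by these multisets. Repeated splitting, which is NC-1-WL, therefore ends in the coarsest stable refinement $\pi^*$ of the strata.

Now suppose that $\pi^*$ refines the strata of an invariant $\psi$. We show by induction on $\ell$ that $c_\ell$ is constant on the classes of $\pi^*$. If it is, then the two messages of a triangle at $v$ depend only on the class of $v$ and the unordered pair of the other two classes. By stability, $M_v$ is constant on each class in stratum $\ell$, and hence $c_{\ell+1}$ is constant on classes. The WL colours also remain constant on classes. So $\pi^*$ refines the output of every pass.

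Each output refines its input strata, so eventually a pass with some invariant $\psi$ splits nothing. Before iteration $L$, the current ISP colours already separate all strata, because $\bot$ marks exactly the last one. The WL round of that iteration splits no stratum, so the multiset of neighbour strata is constant on each stratum. Moreover, $\psi(v)$ and the gaps of a triangle determine the strata of its other two nodes. Since $M_v$ is constant on each stratum, the strata are stable. They are therefore equal to $\pi^*$.

For the separation, take the graph on $\{1,2,3\}^2$ in which each row and each column is a triangle. Attach a pendant path with $i$ edges at each node $(i,j)$. The six triangles are edge-disjoint, so we can choose two double covers:

- In $G_1$, each row lifts to two triangles and each column to a hexagon.
- In $G_2$, each column lifts to two triangles and each row to a hexagon.

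In both covers, every grid node has degree 5 and lies in exactly one triangle, whose nodes all have degree 5. No path node lies in a triangle. The ISP colours for the degree invariant are thus equal on the four copies of each base node. The covering property keeps the WL colours equal on these copies, so one pass does not distinguish $G_1$ and $G_2$.

A stable partition separates grid nodes with different row indices, since their pendant paths have different lengths. Every triangle of $G_1$ has a single row index, and no triangle of $G_2$ does. Hence the closure distinguishes the graphs. ∎

### B.2 Summation and Refinement Lemmas

**Proof of Lemma 3.4 (Ordered Summation).** Pad $N$ to a power of two, and keep an accumulator for each $q_t$. For any $t^*<t$, exactly one dyadic interval has $t^*$ in its left half and $t$ in its right half.

Consider a dyadic interval with halves $I'$ and $I''$ of length $b$. As soon as all weights in $I'$ are known, we add to each $q_t$ with $t\in I''$ the terms satisfying $\max(t_2,\dots,t_k)\in I'$. Every term of $q_t$ is then added exactly once, before $q_t$ is due.

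Classify these terms by the least $j\ge2$ with $t_j\in I'$. For fixed $j$, the indices range over a product set:

$$t_1\in I'',\qquad t_j\in I',\qquad t_i<\min I'\ \ (2\le i<j),\qquad t_i\le\max I'\ \ (i>j).$$

Let $k_1,k_2,k_3$ be the three arguments of $\omega_k$. Divide $\{1,\dots,k\}$ into groups of these sizes, with $1$ in the first group and $j$ in the second. Form matrices $C_{12},C_{23},C_{31}$, where the rows of $C_{gh}$ are indexed by assignments to group $g$ and its columns by assignments to group $h$. An entry of $C_{gh}$ is the product of all $B$-factors between the two groups, all $B$-factors inside group $g$, and the weights of group $g$.

Each factor of a term occurs in exactly one of the three matrices. The required sums are therefore obtained by adding the diagonal entries of $C_{12}C_{23}C_{31}$ that have the same $t_1$. Building the matrices and computing this diagonal costs

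$$O\big(\mathrm{MM}(bN^{k_1-1},\,bN^{k_2-1},\,N^{k_3})\big).$$

There are at most $N/b$ intervals with halves of length $b$. Write $b=N^{1-\theta}$, and let $\theta'$ be $\theta$ rounded down to a multiple of $\varepsilon$, so that only finitely many multiplication algorithms are needed. By Lemma A.1, the cost of this level has exponent at most

$$\theta'+\omega(k_1-\theta',k_2-\theta',k_3)+2\varepsilon\le\omega_k+2\varepsilon.$$

Sum over the $O(\log N)$ levels and rescale $\varepsilon$. ∎

For the refinement lemmas, the *ideal run* is the run that compares multisets exactly. It is deterministic. Regard each label as attached to the node set that its class had when the label was created. The labels of the ideal run are then independent uniform variables. If no two distinct fingerprint polynomials of an ideal round evaluate equally, induction shows that comparing fingerprints reproduces the ideal run. The polynomials have degree at most two, and there are $O(n^3)$ pairs over all rounds. This event therefore fails with probability $O(n^3/p)$, and we condition on it below.

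**Proof of Lemma 3.5 (Listed Rounds).** Maintain

$$h_v=\sum_{u\in N(v)}x_u+\sum_{\{v,u,w\}\text{ listed}}x_ux_w.$$

As a polynomial in the class labels, $h_v$ encodes exactly the two multisets of a listed round. When $u$ moves, update the affected values and mark their nodes. This takes time proportional to the number of edges and listed triangles at $u$, for a total of $\tilde O(n+m+t)$.

Initially all nodes are marked. A round determines its splits, clears the marks, and then performs its moves. Two unmarked nodes in the same class have equal values of $h$: they had equal values at the preceding round, and neither value has changed since.

Store each class as a doubly linked list with its size. A round visits only the classes that contain marked nodes. It sorts the marked nodes by $h$ and compares them with one unmarked node, if there is one. The other unmarked nodes are visited only if they move. The cost is thus near-linear in the number of marked and moved nodes. An external split is handled in the same way, with the nodes on its list in place of the marked nodes. ∎

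**Proof of Lemma 3.6 (Watch List).** Store a snapshot $x^0$ together with $M(x^0)$ and $g(x^0)$. Write $x=x^0+\eta$, and let $P$ be the support of $\eta$. We keep $|P|<b$ between the batches described below. We also store the current values of $g(x)$ on $W$.

Updates are buffered until the next request. At a request, we discard the nodes that have left $W$, apply the changes to $x$, and then process the nodes that have entered $W$. The last two steps use batches of at most $s$ nodes. There are $\tilde O(N/s)$ batches in total, including at most two incomplete batches per request.

*Changing $x$.* Let a batch add a vector $\xi$ supported on a set $U$. By bilinearity and symmetry,

$$g(x+\xi)_w-g(x)_w=g(\xi,2x+\xi)_w=\sum_{u\in U}A_{wu}\,\xi_u\,M(2x+\xi)_{uw}.$$

The entries needed for $w\in W$ form the submatrix

$$M(2x+\xi)_{U,W}=2M(x^0)_{U,W}+A_{U,P\cup U}\,\mathrm{diag}(2\eta+\xi)\,A_{P\cup U,W}.$$

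Since $|P\cup U|<3b$ and $|W|=\tilde O(sb)$, the batch costs $\tilde O(s\cdot\mathrm{MM}(s,b,b))$.

*Inserting nodes.* For a batch $U$ of new nodes and $w\in U$,

$$g(x)_w=g(x^0)_w+\sum_{u\in P}A_{wu}\,\eta_u\,\big(2M(x^0)+M(\eta)\big)_{wu}.$$

Here $M(\eta)_{U,P}=A_{U,P}\,\mathrm{diag}(\eta)\,A_{P,P}$, which costs $O(\mathrm{MM}(s,b,b))$.

*Refreshing.* If a batch leaves $|P|\ge b$, add $M(\eta)$ to the stored matrix, set $x^0=x$, and recompute $g(x^0)$ in time $O(N^2)$. This costs $O(\mathrm{MM}(N,b,N))$ and happens $\tilde O(N/b)$ times.

Adding these costs gives the bound. ∎

**Proof of Lemma 3.7 (Unlisted Rounds).** Let $z$ attain the minimum defining $\tau$, and put $b=\lceil N^z\rceil$. Then $S\le2N/b\le2b$ and $Sb\ge N$. We show that Algorithm 1 runs in total time

$$\tilde O\big((N/b)\,\mathrm{MM}(N,b,N)+N\cdot\mathrm{MM}(N/b,b,b)\big),\tag{1}$$

which is $\tilde O(N^{\tau+\varepsilon})$.

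*Step 1: There are few defects in total.* Call $(v,\mathrm{next}(v))$ a *link* if its two nodes differ. A link is *broken* when a split separates its nodes. Only one part of a class keeps its label, so every broken link has an endpoint that moves. Each node lies in at most two links and moves at most $\log_2N$ times. Hence at most $2N\log_2N$ links are ever broken.

The pointer $\mathrm{next}(v)$ changes only when its link is broken, and every nonzero defect breaks a link. Thus there are $\tilde O(N)$ changes to labels and pointers, and

$$\sum_{\text{rounds}}|\mathrm{supp}\,d|\le2N\log_2N.\tag{2}$$

Given $d$, we recover $g(x)$ up to a constant on each class by following the pointers. Splitting the classes and listing the changed labels and pointers then takes $\tilde O(N)$ time. The same holds for an external split. All of this costs $\tilde O(N^2)$.

*Step 2: Decoding.* For each scale $s<S$, choose $J=\Theta(\log n)$ independent uniform maps $f_j$ from the nodes to $\{1,\dots,4s\}$. The sketch matrix $\Phi$ has as rows the indicator vectors of all sets $f_j^{-1}(a)$, together with one uniform random row $r\in\mathbb F_p^N$. It has $4sJ+1$ rows and at most $J+1$ nonzero entries per column.

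From $\Phi d$, let $\hat d_v$ be the majority, over $j$, of the measurement for the bucket of $f_j$ that contains $v$. If there is no majority, put $\hat d_v=0$. Accept $\hat d$ if $\langle r,\hat d\rangle=\langle r,d\rangle$. This takes $\tilde O(N)$ time.

Suppose that $|\mathrm{supp}\,d|\le s$. For each $j$, the bucket of $v$ contains another nonzero coordinate with probability at most $1/4$. By Hoeffding's inequality, $\hat d_v=d_v$ except with probability $e^{-J/8}$. For any $d$, the candidate is independent of $r$, so a wrong candidate is accepted with probability $1/p$.

The sequence of defect vectors is determined by the ideal run and the labels, and is therefore independent of the sketches. A union bound over rounds, scales and nodes shows that, with high probability, no wrong vector is accepted and scale $s$ succeeds whenever $|\mathrm{supp}\,d|\le s$.

Treat step 2 of Algorithm 1 as scale $S$. A scale $s>1$ is reached only if $|\mathrm{supp}\,d|>s/2$. By (2), **scale $s$ is consulted $\tilde O(N/s)$ times**. This also holds for $s=1$, since there are $O(N)$ rounds.

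*Step 3: Evaluating a sketch.* Fix $s<S$. For each row $i$ of $\Phi$, put

$$y_i=\sum_v\Phi_{iv}\,(e_v-e_{\mathrm{next}(v)}),\qquad\text{so that}\qquad(\Phi d)_i=\langle y_i,g(x)\rangle.$$

One pointer change alters at most two coordinates in each of at most $J+1$ vectors $y_i$. We start from $x=0$ and $\mathrm{next}(v)=v$, so that all $y_i$ are zero, and install the initial partition by at most $N$ changes of each kind. Altogether, the vectors $y_i$ undergo $\tilde O(N)$ coordinate changes.

For each row, store a snapshot $y_i^0$, the matrix $Q_i=A\circ M(y_i^0)$, and the vector $Q_ix$. Here $\circ$ is the entrywise product. Expanding both sides gives $\langle y,g(x)\rangle=x^{\mathsf T}(A\circ M(y))\,x$ for every $y$. Therefore

$$(\Phi d)_i=x^{\mathsf T}Q_ix+\langle y_i-y_i^0,\ g(x)\rangle.\tag{3}$$

Whenever $y_i-y_i^0$ reaches $b$ nonzero coordinates, refresh that row: add $A\circ M(y_i-y_i^0)$ to $Q_i$, set $y_i^0=y_i$, and recompute $Q_ix$. The costs at this scale are as follows.

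- There are $\tilde O(N/b)$ refreshes over all rows together, and each costs $O(\mathrm{MM}(N,b,N))$.
- A label change updates all vectors $Q_ix$ in time $\tilde O(sN)$. Together with initializing the matrices, this totals $\tilde O(sN^2)=\tilde O(N^3/b)$, which is within the first term of (1).
- The first term of (3), for all rows, costs $\tilde O(sN)$ per consultation and $\tilde O(N^2)$ in total.
- The second term of (3) needs $g(x)$ only on $W=\bigcup_i\mathrm{supp}(y_i-y_i^0)$, which we maintain with a counter for each node. This set has size $\tilde O(sb)$, undergoes $\tilde O(N)$ insertions and deletions, and is requested $\tilde O(N/s)$ times. Lemma 3.6 supplies these values within (1). The inner products then cost $\tilde O(sb)$ per consultation, which totals $\tilde O(Nb)$.

*Step 4: The last scale.* Apply Lemma 3.6 with $s=S$ and with $W$ containing all $N\le Sb$ nodes. There are $\tilde O(N/S)$ requests, so the cost is again within (1).

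Summing over the $O(\log N)$ scales completes the proof. ∎

### B.3 Complexity and Hardness

**Proof of Theorem 4.1 (One Pass).** Name each ISP colour by its least node. Introduce variables $X_{i,a}$ for $2\le i\le k$ and $a\in V\cup\{\bot\}$, variables $Y_t$ for $|t|<L$, and variables $Z_t$ for $0\le t<L$. For $v$ in stratum $\ell$, define

$$P_v=\sum_{\text{occurrences at }v}\ \prod_{i\ge2}X_{i,c_\ell(v_i)}\,Y_{\phi(v)-\phi(v_i)}\prod_{\substack{ij\in E(F)\\ i,j\ge2}}Z_{|\phi(v_i)-\phi(v_j)|}.$$

Distinct messages give distinct monomials, so $P_u=P_v$ exactly when $M_u=M_v$. The degree is at most $k^2$, and the coefficients are at most $n^{k-1}$. Substitute independent uniform values for the variables. Except with probability $k^2n^2/p$, distinct polynomials among the $P_v$ take distinct values. On this event, sorting each stratum in turn by these values produces the correct colours.

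It remains to evaluate the polynomials. Let $B^{ij}_{uw}$ be zero if $u=w$, or if $ij\in E(F)$ and $uw\notin E$. Otherwise, let it be the $Y$-factor or $Z$-factor belonging to the pair $ij$, or $1$ if there is none. Then

$$P_v=\sum_{v_2,\dots,v_k}\ \prod_{i<j}B^{ij}_{v_iv_j}\prod_{i\ge2}X_{i,c_\ell(v_i)}\qquad(v_1=v).$$

Apply Lemma 3.4 to $3n$ time slots. Each slot is owned by a node and inherits that node's matrix entries. The slots are arranged as follows.

1. First comes one slot for each node, with weights $z^i=X_{i,\bot}$.
2. Then, for each stratum in order, comes one *query* slot for each of its nodes, with zero weights. These are followed by one *update* slot for each of its nodes $u$, with weights $z^i=X_{i,c(u)}-X_{i,\bot}$.

At a query slot of stratum $\ell$, the weights $z^i$ of the earlier slots owned by $u$ sum to $X_{i,c_\ell(u)}$. By multilinearity, the output at the query slot of $v$ is $P_v$. The colours of a stratum are therefore known before its update slots are reached. All ISP colours are computed in time $\tilde O(n^{\omega_k+\varepsilon})$.

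For the sparse triangle bound, call a node *heavy* if its degree is at least $\Delta$. There are at most $2m/\Delta$ heavy nodes. By checking pairs of neighbours of the other nodes, list the $O(m\Delta)$ triangles that are not entirely heavy in time $\tilde O(m\Delta)$. Add their contributions to $P_v$ directly when $v$ is processed, and use Lemma 3.4 on the heavy subgraph. The cost is $\tilde O(n+m\Delta+(m/\Delta)^{\omega+\varepsilon})$. Take $\Delta=m^{(\omega-1)/(\omega+1)}$.

Finally, consider the partition by pairs (WL colour, current ISP colour). One iteration performs a listed round with an empty triangle list. If $\ell\le L$, this is followed by an external split that lists stratum $\ell$ with its colours. There are $O(n)$ iterations, and the external splits have total length $n$. The stopping test compares the numbers of WL classes in successive iterations. By Lemma 3.5, this stream costs $\tilde O(n+m)$. ∎

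**Proof of Theorem 4.2 (All Passes).** Start from the strata, split by degree. The closure $\pi^*$ refines this partition. Define heavy nodes by a threshold $\Delta$, and list the triangles that are not entirely heavy, as above. Let $H$ be the subgraph induced by the heavy nodes, and let $N$ be their number. These nodes form a union of classes.

Repeat the following two steps until neither splits a class.

1. Perform a listed round.
2. Perform an unlisted round on $H$, if none has been performed yet or if some heavy class has split since the preceding unlisted round began.

Whether a triangle is entirely heavy is determined by the $\pi^*$-classes of its nodes. As long as $\pi^*$ refines the current partition, the multisets used by either step are therefore constant on the classes of $\pi^*$. So $\pi^*$ refines every partition produced.

At termination, the multisets of both steps are constant on the current classes. This is also true when step 2 is skipped, because the preceding unlisted round then split nothing and the heavy classes are unchanged. The final partition is thus stable, and equals $\pi^*$.

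There are at most $n$ listed rounds and at most $N$ unlisted rounds. Each structure receives the splits made by the other as external splits. Those sent to the listed structure have total length at most $N^2$. Fewer than $N$ listed rounds split a heavy class, and only these are sent to the unlisted structure. Lemmas 3.5 and 3.7 give total time

$$\tilde O(n+m+m\Delta+N^{\tau+\varepsilon}).$$

Taking $\Delta=0$ gives the bound in $n$. Taking $\Delta=m^{(\tau-1)/(\tau+1)}$, with $N\le2m/\Delta$, gives the bound in $m$.

For the numerical values, use convexity and the identity $\omega(1-z,z,z)=z\,\omega(1,(1-z)/z,1)$. With [22] and $z=5/7$, the two terms defining $\tau$ are at most

$$\tfrac27+\tfrac67(2.153048)+\tfrac17(2.220929)<2.449\qquad\text{and}\qquad1+\tfrac57(2.009541)<2.436.$$

With [24] and $z=0.695$, we have $(1-z)/z<0.465$, and the two terms are at most

$$0.305+2+0.092\cdot\tfrac{0.230}{0.244}<2.392\qquad\text{and}\qquad1+2(0.695)=2.39.$$

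If $\omega=2$, the terms are $3-z$ and $1+2z$, and they balance at $z=2/3$. ∎

**Proof of Proposition 4.3 (Clique Hardness).** We use the standard pair of double covers. Let $G_1$ consist of two disjoint copies of $H$, and let $G_2=H\times K_2$ be the bipartite double cover.

If $H$ contains $K_k$, then some node of $G_1$ has a nonempty message multiset. No node of $G_2$ does, because $G_2$ is bipartite. Hence ISP-WL distinguishes the graphs. For $k=3$, so does the closure.

If $H$ contains no $K_k$, then neither cover contains one, and every ISP colour is determined by the degree. Partition $G_1\sqcup G_2$ into the sets of four copies of each node of $H$. Nodes in one set have the same multiset of neighbour sets, so the WL colours stay constant on each set. For $k=3$ there are no triangles, so this partition is also stable and refines the closure. Each set has two nodes in each graph, and the graphs are not distinguished. ∎
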